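# When Does Mini-batch Noise Make an Autoencoder Sparse? Recurrence, Localization, and a Critical Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constant step size SGD for a single-neuron autoencoder on correlated data with nonnegative inner products. On orthonormal data, mini-batch noise is known to select a sparse point from a manifold of global minima. We show that sparsity can persist when the global minimum is unique and dense, and we identify the property of the data that decides this. For homogeneous datasets, SGD is sparse for all small step sizes and all batch fractions below one exactly when the random walk on the similarity graph of the data is recurrent. For example, on the translates of a local pattern in dimension one or two, full-batch gradient descent learns the constant filter. SGD instead learns a filter close to a combination of a bounded number of examples, however large the dataset is. In the transient case, which includes dimension three and higher, we find an explicit threshold between a dense and a localized phase. It gives the exact critical batch size when batches are a vanishing fraction of the data. The proofs relate SGD to a directed polymer whose noise strength depends on its own state.

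## 1 Introduction

Theories of the implicit bias of stochastic gradient descent (SGD) often begin with a manifold of global minima and ask which point the noise prefers [13, 19]. Ghosh, Frei, Ha and Yu [9] gave a particularly clean example. For a single-neuron autoencoder on orthonormal data, full-batch gradient descent (GD) converges to a dense mixture of the examples, while SGD with any smaller batch converges to one example. They asked whether similar effects occur for wider networks and more general sparse coding data.

Orthogonality makes the sparse and dense solutions equally good, so the noise only has to break a tie. If the examples overlap, the loss can have a single minimizer, and this minimizer can be dense. We therefore ask:

> *For which data does mini-batch noise produce a sparse feature even though the loss strictly prefers a dense one, and how small must the batch be?*

We keep the network and algorithm of [9] and allow $m$ unit examples with nonnegative inner products. Their Gram matrix defines a weighted similarity graph. For graphs that look the same from every vertex, our results are as follows.

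1. GD converges to the normalized mean of the data, which is the global minimum. Its cosine with each example is of order $m^{-1/2}$.

2. If the graph is recurrent, then for any small constant step size and any batch fraction below one, the SGD iterate is approximately $s$-sparse at every late time, with high probability. The number $s$ does not depend on $m$. The iterate is nearly orthogonal to the global minimum, yet on average it achieves almost all of the possible decrease in loss.

3. If the graph is transient, there is a phase transition. It is governed by the step size, the batch size and the Green function of the graph. For batches of size $o(m)$ we locate it exactly.

4. For the translates of a local pattern on a $d$-dimensional grid, recurrence holds precisely when $d\le2$. The conclusion of [9] thus has an analogue for signals and images, but fails for volumes at small step sizes.

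The main difficulty is that the sparse states need not be fixed points, since sampling an example spreads weight to its neighbors. We show that the responses of the neuron solve a discrete heat equation with multiplicative noise, up to rescaling. The autoencoder adds a feedback: its effective step is larger when the batch contains examples to which it already responds strongly. For a suitable Lyapunov function, this feedback cancels most of the loss caused by fluctuations. This gives a drift inequality that is uniform in $m$.

Section 2 discusses earlier work and Section 3 gives the setting. Section 4 states the results and sketches the proofs. Section 5 describes what remains open. Complete proofs are in the appendices.

## 2 Related Work

**SGD noise in autoencoders.** The closest work is [9]. Its proof tracks ratios of coordinates and relies on the updates being diagonal, which fails for correlated data. Our norm bound (Lemma 1) adapts its Proposition 1. Pashakhanloo and Zavatone-Veth [19] study a drift in scale along the minima of untied linear autoencoders. Chen et al. [5] show that noise can attract SGD to invariant sets of simpler networks. Our sparse states do not form such an invariant set.

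**Streaming PCA.** The linear model is related to principal component analysis [1] and to Oja's rule [17]. For one-pass algorithms on spiked Gaussian models, the overlap with the signal vanishes above a critical step size [3, 7]. We study many passes over a fixed dataset, and show that beyond our threshold the neuron aligns with individual examples.

**Localized receptive fields.** Sparse coding produces localized filters through an explicit penalty [18]. Ingrosso and Goldt [11] and Lufkin, Saxe and Grant [15] obtain them in supervised networks, where higher-order statistics of the data enter the mean gradient. In our setting the mean gradient leads to the constant filter, and sampling noise is the only cause of sparsity.

**Directed polymers and linear systems.** The role of recurrence and of a second moment criterion is classical for linear particle systems [14, Chapter IX]. For polymers and linear systems, localization has been proved along subsequences of times or in time average [2, 4, 6, 16]. See [12] for the scales that arise in dimensions one and two. We borrow the use of a Green function quadratic form from Carmona and Hu [4] and Nagahata and Yoshida [16]. Their results assume independent updates and do not cover the feedback present here. We also use the exponential drift method of Hajek [10] and a version of the standard chaos expansion.

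## 3 Setting

The autoencoder is $f(x;w)=w\,\phi(\langle w,x\rangle)$, where $w\in\mathbb R^n$ and $\phi$ is the identity or the ReLU. The dataset $\mathcal D=\{a_1,\dots,a_m\}$ consists of $m\ge2$ unit vectors. We set
$$\ell(w;x)=\tfrac12\|x-f(x;w)\|^2,\qquad \mathcal L(w)=\frac1m\sum_i\ell(w;a_i),$$
and train by
$$w_{t+1}=w_t-\eta\sum_{i\in\mathcal B_t}\nabla\ell(w_t;a_i).$$
The batches $\mathcal B_t$ are independent uniform subsets of $[m]$ of size $b$. We call the algorithm GD if $b=m$ and SGD if $b<m$. Put
$$\rho=\frac bm,\qquad \nu=\frac{m-b}{m-1}.$$
One epoch is $1/\rho$ steps.

Let $A$ have columns $a_i$ and let $\Gamma=A^\top A$. **We assume throughout that $\Gamma_{ij}\ge0$.** Let $\Lambda\ge1$ be the largest row sum of $\Gamma$, so that $\|\Gamma\|\le\Lambda$. For $z>0$ define
$$\alpha=\eta\Lambda,\qquad L=\Lambda I-\Gamma,\qquad R_z=(L+zI)^{-1},\qquad g_i(z)=(\Gamma^2R_z)_{ii}.$$
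The Neumann series shows that $R_z$ has nonnegative entries.

The dataset is *connected* if $\Gamma$ is irreducible. It is *homogeneous* if the permutations preserving $\Gamma$ act transitively on $[m]$. In the homogeneous case all row sums equal $\Lambda$. Writing $\Lambda=\lambda_1\ge\dots\ge\lambda_m$ for the eigenvalues, we then have
$$g_i(z)=g(z):=\frac1m\sum_{k}\frac{\lambda_k^2}{\Lambda-\lambda_k+z}.$$

For a neuron $w$ we write
$$c=A^\top w,\qquad N=\|w\|^2,\qquad S=\|c\|^2,\qquad Z=\|c\|_1,$$
with a subscript $t$ when $w=w_t$. We measure sparsity by $Z$. If $w=Av$ with $v\ge0$, then $\|v\|_1\le Z$, so a bound on $Z$ makes $w$ close to a combination of few examples. Let $\mathcal K=\{Av:v\ge0\}$. We write $\operatorname{cossim}(w,x)$ for the absolute cosine of the angle between $w$ and $x$, and $\operatorname{cossim}(w,\mathcal D)=\max_i\operatorname{cossim}(w,a_i)$.

**Assumption 1.** We have $\|w_0\|\le1$ and $c_0(i)>0$ for some $i$. For the linear activation, we also have $c_0\ge0$.

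### 3.1 Examples

**Translates of a pattern.** Let $p:\mathbb Z^d\to[0,\infty)$ have finite support and unit $\ell_2$ norm, and suppose that differences of points in its support generate $\mathbb Z^d$. For large $k$, take the $m=k^d$ translates of $p$ on $(\mathbb Z/k\mathbb Z)^d$. This dataset is connected and homogeneous, with $\Lambda=\|p\|_1^2$. It is a sparse coding model in which each example uses several neighboring atoms. The simplest case is $a_i=(e_i+e_{i+1})/\sqrt2$. For the ReLU, the initialization $\mathcal N(0,\sigma^2I/n)$ with $0<\sigma<1$ satisfies Assumption 1 with probability tending to one.

**A weak shared feature.** Take $\langle a_i,a_j\rangle=J/(m-1)$ for $i\ne j$, with $J>0$ fixed. Then $\Lambda=1+J$, and all other eigenvalues tend to $1$.

## 4 Theoretical Results

We begin with the full-batch baseline.

**Theorem 1 (GD).** *Let the data be connected and homogeneous, let $\alpha\le1/5$, and let Assumption 1 hold. Then GD converges to*
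$$w_{\rm GD}=\frac1{\sqrt{m\Lambda}}\sum_ia_i .$$
*This is the unique global minimizer of $\mathcal L$, up to sign for the linear activation.*

Here $Z=\sqrt{m\Lambda}$ and $\operatorname{cossim}(w_{\rm GD},\mathcal D)=\sqrt{\Lambda/m}$. Our main result bounds $Z_t$ for SGD in terms of the Green function. It does not require exact symmetry.

**Theorem 2 (SGD).** *There are absolute constants $\alpha_0,\varepsilon,C>0$ with the following property. Let $\alpha\le\alpha_0$ and $b<m$. Suppose that $z>0$ satisfies*
$$9\le\eta\nu\,g_i(z)\le11\quad\text{for all }i,\tag{1}$$
*and put $M=\eta\nu\Lambda^2/z$.*

1. *If $w_0\in\mathcal K$ and $\|w_0\|=1$, then for every $t$,*
$$\mathbb E\,Z_t^{\varepsilon}\le CM^2\big(1+m\,e^{-\varepsilon\eta z\rho t}\big).$$
2. *If the data are connected and Assumption 1 holds, then for every $x>0$,*
$$\limsup_{t\to\infty}\Pr(Z_t>x)\le CM^2x^{-\varepsilon}.$$

For homogeneous data, $g$ decreases from $\infty$ to $0$, so we can always choose $z$ by $\eta\nu g(z)=10$. For orthonormal data this gives $M=10$ for every $b<m$, in agreement with [9].

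**Corollary 1 (Sparsity).** *In the setting of Theorem 2(2), let $0<\delta<1$. There is $s\le(M/\delta)^{C'}$, with $C'$ absolute, such that the following hold with probability at least $1-\delta-o(1)$ as $t\to\infty$.*

- *The iterate $w_t$ is within distance $\delta$ of a nonnegative combination of $s$ examples.*
- *We have $\operatorname{cossim}(w_t,\mathcal D)\ge s^{-1/2}$.*
- *For homogeneous data, $\operatorname{cossim}(w_t,w_{\rm GD})\le\sqrt{s/m}$.*

*For the translates of a pattern $p$, uniformly in the size of the grid,*
$$M\le \frac{C_p}{\eta\nu}\quad(d=1),\qquad\qquad M\le\exp\Big(\frac{C_p}{\eta\nu}\Big)\quad(d=2).$$

To find the boundary of this phenomenon, consider connected homogeneous datasets with $m\to\infty$ and $\Lambda$ fixed. Assume that their empirical eigenvalue distributions converge weakly to a measure $\mu$, and that
$$\frac1m\sum_{k\ge2}\frac{\lambda_k^2}{\Lambda-\lambda_k}\ \longrightarrow\ \mathcal G:=\int\frac{\lambda^2}{\Lambda-\lambda}\,d\mu(\lambda)\in(0,\infty].\tag{2}$$
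The limiting $j$-step return probability of the walk with transition matrix $\Gamma/\Lambda$ is $\int(\lambda/\Lambda)^jd\mu$. Summing over $j\ge2$ gives $\mathcal G/\Lambda$. Thus $\mathcal G=\infty$ means that the walk is recurrent.

Both examples satisfy (2). For translates, $\mathcal G=\infty$ exactly when $d\le2$. For the shared feature, $\mathcal G=1/J$.

**Theorem 3 (Phase transition).** *For such a sequence, fix $\eta$ with $\alpha\le1/5$, suppose $b/m\to\rho_\infty<1$, and set*
$$\kappa=\Big(\sqrt{1+\eta(1-\rho_\infty)}-1\Big)\,\mathcal G .$$
*Let $w_0\in\mathcal K$ be a unit vector with $\|c_0\|_4^4=O(1/m)$, for instance $w_{\rm GD}$. Run SGD for $t_*=\lceil T/\rho\rceil$ steps, where $T/\log m\to\infty$ and $\log T=o(\sqrt{\log m})$.*

1. *If $\kappa>1+2\alpha\rho_\infty$, then*
$$\liminf_{m\to\infty}\frac1{t_*}\sum_{t<t_*}\mathbb E\operatorname{cossim}(w_t,\mathcal D)>0 .$$
2. *If $\kappa<1-2\alpha\rho_\infty$, then $\max_{t\le t_*}\operatorname{cossim}(w_t,\mathcal D)\to0$ in probability, and*
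$$\liminf_{m\to\infty}\frac1{t_*}\sum_{t<t_*}\mathbb E\operatorname{cossim}(w_t,w_{\rm GD})>0 .$$

These theorems give the recurrence criterion. If $\eta(1-\rho_\infty)\mathcal G>10$, the solution of $\eta\nu g(z)=10$ stays bounded away from zero, so $M$ is bounded. In the recurrent case, SGD started at the global minimum therefore becomes sparse in $O(\log m)$ epochs, for every $\eta\le\alpha_0/\Lambda$ and every $\rho_\infty<1$. In the transient case, Theorem 3(2) rules this out for small $\eta$.

When $b=o(m)$, the threshold is exactly $\kappa=1$. In the usual normalization, a learning rate $\gamma=\eta b$ multiplies the average gradient. For fixed $\gamma$ and fixed $b\ge5\gamma\Lambda$, SGD localizes if $b<b_c$ and stays dense if $b>b_c$, where
$$b_c=\frac{\gamma\,\mathcal G^2}{2\mathcal G+1}.$$
For the shared feature this is $b_c=\gamma/(2J+J^2)$, which exceeds $5\gamma\Lambda$ when $J\le0.08$.

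### 4.1 SGD as a Heat Equation with Feedback

Since $\ell(w;a_i)=\frac12-(1-N/2)\phi(c_i)^2$, one step takes $w$ to
$$w'=(1-\eta u)w+\eta(2-N)\sum_{i\in\mathcal B}\phi(c_i)a_i,\qquad u=\sum_{i\in\mathcal B}\phi(c_i)^2.\tag{3}$$
We will see that $c\ge0$ after finitely many steps, and then the two activations agree. Let $\xi$ be the indicator vector of $\mathcal B$, let $\zeta=\xi-\rho\mathbf 1$, and write $\circ$ for the entrywise product. For $c\ge0$, equation (3) is exactly
$$w'=G(w+\beta\dot w),\qquad c'=G(c+\beta\dot c),\tag{4}$$
where
$$\dot w=-\rho(\Lambda I-AA^\top)w+A(\zeta\circ c),\qquad \dot c=-\rho Lc+\Gamma(\zeta\circ c),$$
$$G=1-\eta u+\alpha\rho(2-N),\qquad \beta=\eta(2-N)/G .$$
The first term of $\dot c$ is heat flow on the similarity graph. The second is multiplicative noise. The feedback is that $\beta$ increases with $u$.

### 4.2 SGD Proof Sketch

We show that $Z^2/Q$ contracts when $Z$ is large, where
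$$Q=c^\top R_zc-3N.$$
The factor $G$ cancels in this ratio. Heat flow does not increase $Z$, and noise has little effect on $Z$ when $Z$ is large. It remains to show that $\log Q$ grows. In units of $\eta\rho/Q$, and up to lower order terms, there are three contributions.

- Heat flow contributes at least $2zQ+6\Lambda N-8S$.
- Noise adds at least $9S$, by (1).
- Concavity of the logarithm causes a loss, and feedback causes a gain. Completing a square at each example bounds the net loss by $5.5\Lambda N$.

The total exceeds $2zQ$. The term $-3N$ in $Q$ is chosen to pay for the third contribution.

### 4.3 Phase Transition Proof Sketch

While all responses are small, $u$ concentrates and the feedback is negligible. For small $\rho$, noise raises $N$ to the root of $4(N-1)=\eta\nu(2-N)^2$. This gives $\beta\nu/2\approx\sqrt{1+\eta\nu}-1$. The number $\kappa$ is then the ratio of the amount that noise adds to $c^\top R_zc$ to the amount that heat flow removes, for small $z$.

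If $\kappa>1$, the quantity $\log(c^\top R_zc/Z^2)$ increases whenever all responses are small. Its range has length $O(\log m)$, so some response must often be large. If $\kappa<1$, we expand $c_t$ in powers of the noise. High orders are small in $\ell_2$, and low orders are small in $\ell_\infty$.

### 4.4 Loss at the SGD Solution

Although the sparse neuron is nearly orthogonal to the global minimum, it gives up little in loss.

**Proposition 1.** *Let the data be connected and homogeneous, let $\alpha\le1/5$, and let $w_0\in\mathcal K$ be a unit vector. For an absolute constant $C$,*
$$\liminf_{t\to\infty}\frac1t\sum_{r<t}\frac{\mathcal L(0)-\mathbb E\mathcal L(w_r)}{\mathcal L(0)-\mathcal L(w_{\rm GD})}\ge1-C\alpha .$$

## 5 Conclusion

Mini-batch noise can make a neuron sparse against the preference of the loss. On recurrent similarity graphs any fixed amount of noise suffices, while on transient graphs the noise must exceed an explicit threshold.

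We have addressed the question of [9] for correlated data, but only for one neuron and nonnegative inner products. Three further gaps remain. Between the threshold of Theorem 3 and the condition $\eta\nu\mathcal G>10$, we prove alignment with individual examples on average, and not a bound on $Z_t$. For batches proportional to $m$, the threshold is located only up to a factor $1\pm2\alpha\rho_\infty$. Finally, the dense phase is established on the time scales of Theorem 3, and we do not know whether feedback can destroy it much later.

## A General Properties of Mini-batch (S)GD

In one-step calculations, a prime denotes the next iterate and expectations are conditional on the current iterate. We always assume $\alpha\le1/5$ and $N_0\le1$. Note that $u\le S\le\Lambda N$ and $\|c\|_\infty\le\sqrt N$.

**Lemma 1 (Norm).** *For every batch sequence, $N\le1+\alpha/4$, $\eta S\le0.21$, and*
$$1-N'\le(1-4\eta u)(1-N).$$
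*In particular, $N\ge1$ implies $N'\ge1$.*

*Proof.* Let $x=\sum_{i\in\mathcal B}\phi(c_i)a_i$ and $U=(2-N)x-uw$. Then $\langle x,w\rangle=u$ and $\|x\|^2\le\Lambda u$. For $N\le4/3$,
$$N'=N+4\eta u(1-N)+\eta^2\|U\|^2,\tag{5}$$
$$\|U\|^2=(2-N)^2\|x\|^2-(4-3N)u^2\le(2-N)^2\Lambda u.\tag{6}$$
Suppose $N\le\bar N:=1+\alpha/4$, so that $\eta u\le\eta S\le0.21$. The function $F(N)=4(1-N)+\alpha(2-N)^2$ satisfies $F(\bar N)\le0$, and hence $F(N)\le(4+3\alpha)(\bar N-N)$. Since $0.21\cdot4.6<1$, we get $N'\le N+\eta uF(N)\le\bar N$. This proves the first two claims by induction. The others follow from (5). ∎

**Lemma 2 (Positivity).** *The cone $\mathcal K$ is invariant. If $w=Av$ with $v\ge0$, then $v\le c$ and $N\le S\le Z^2$. If the data are connected and Assumption 1 holds, then almost surely $c_t>0$ for all large $t$, $\operatorname{dist}(w_t,\mathcal K)\to0$, and $\liminf N_t\ge1$.*

*Proof.* Invariance follows from (3). Also $c=\Gamma v\ge v$, so $N=\langle v,c\rangle\le S\le Z^2$.

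Let $\theta_t=\prod_{r<t}(1-\eta u_r)$ and $\hat c_t=c_t/\theta_t$. By (3), $w_t/\theta_t=w_0+A\hat v_t$, where $\hat v_0=0$ and
$$\hat v_{t+1}=\hat v_t+\frac{\eta(2-N_t)}{1-\eta u_t}\,\xi_t\circ\phi(\hat c_t).$$
The scalar factor is at least $\eta/2$. Under Assumption 1, both $\hat v_t$ and $\hat c_t=c_0+\Gamma\hat v_t$ are entrywise nondecreasing.

Almost surely every index is sampled infinitely often. If $\hat c_t(i)$ is ever positive, then $\hat v_t(i)\to\infty$, and so $\hat c_t(j)\to\infty$ whenever $\Gamma_{ij}>0$. By connectedness, all coordinates of $\hat c_t$ tend to infinity. Since $w_t$ is bounded, $\theta_t\to0$. Hence $\operatorname{dist}(w_t,\mathcal K)\le\theta_t\to0$ and $\sum_tu_t=\infty$. Lemma 1 now gives $\liminf N_t\ge1$. ∎

**Lemma 3 (Sampling).** *Let $b<m$ and $c\ge0$.*

*(a) For vectors $U_i$ in an inner product space,*
$$\mathbb E\Big\|\sum_i\zeta_iU_i\Big\|^2=\rho\nu\Big(\sum_i\|U_i\|^2-\frac1m\Big\|\sum_iU_i\Big\|^2\Big).$$

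*(b) If $0\le F_-\le F'\le F_+$ on $[0,S]$, then*
$$\rho\nu\big(F_-c_i^2-2F_+S/m\big)\le\mathbb E[F(u)\zeta_i]\le\rho\nu F_+c_i^2 .$$

*(c) If a function on subsets of $[m]$ satisfies $|F(B\cup\{i\})-F(B)|\le\delta_i$ for all $B$ and $i$, then $\operatorname{Var}F(\mathcal B)\le2\rho\sum_i\delta_i^2$.*

*Proof.* (a) The covariance of $\xi$ is $\rho\nu(I-\mathbf 1\mathbf 1^\top/m)$.

(b) Choose $j\ne i$ uniformly. Then choose a uniform $(b-1)$-subset $B$ of $[m]\setminus\{i,j\}$, and let $u_B=\sum_{k\in B}c_k^2$. The sets $B\cup\{i\}$ and $B\cup\{j\}$ have the laws of $\mathcal B$ given $\xi_i=1$ and given $\xi_i=0$. Thus
$$\mathbb E[F(u)\zeta_i]=\rho(1-\rho)\,\mathbb E\big[F(u_B+c_i^2)-F(u_B+c_j^2)\big].$$
The bracket lies between $F_-c_i^2-F_+c_j^2$ and $F_+c_i^2$. Now use $\mathbb Ec_j^2\le S/(m-1)$ and $\rho(1-\rho)=\rho\nu(1-1/m)$.

(c) The spectral gap of random transpositions [8] gives
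$$\operatorname{Var}F(\mathcal B)\le\frac1{2m}\sum_{i<j}\mathbb E\big(F(\mathcal B^{ij})-F(\mathcal B)\big)^2,$$
where $\mathcal B^{ij}$ is obtained by exchanging $i$ and $j$. Each term in the sum is at most $2\rho(\delta_i+\delta_j)^2$. ∎

## B Full-batch GD and the Loss

**Proof of Theorem 1.** We have
$$\mathcal L(w)=\frac12-\frac{2-N}{2m}\sum_i\phi(c_i)^2,\qquad \sum_i\phi(c_i)^2\le\Lambda N.$$
By the Perron–Frobenius theorem, equality in the second relation requires $w$ to be a multiple of $w_{\rm GD}$, and a nonnegative multiple for the ReLU. Since $N(2-N)$ is maximized only at $N=1$, the minimizer is as stated.

For GD we have $\zeta=0$ and $\rho=1$. By Lemmas 1 and 2, eventually $c>0$ and $|N-1|\le0.05$. From then on $c'$ is a positive multiple of $(I-\beta L)c$, with $\eta/2\le\beta\le1/(2\Lambda)$. Hence $c_t/\|c_t\|\to\mathbf 1/\sqrt m$. The distance from $w_t$ to the span of the data tends to zero, so $w_t/\|w_t\|\to w_{\rm GD}$. Equation (5) becomes
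$$N'-1=(N-1)\big(1-4\alpha N+4\alpha^2N(N-1)\big)+o(1).$$
The second factor lies in $[0,1-3\alpha]$, so $N_t\to1$. ∎

**Proof of Proposition 1.** By (3), $Z'=Z(1+x)$ with
$$x=-\eta u+\alpha(2-N)\langle\xi,c\rangle/Z.$$
Here $|x|\le2\alpha$ and $\mathbb E|x|\le3\alpha\rho$. Therefore
$$\mathbb E\log(1+x)\ge\mathbb Ex-\mathbb Ex^2\ge\alpha\rho\,(2-N-S/\Lambda-6\alpha).$$
Since $1\le Z_t\le2m$ and $1\le N_t\le1+\alpha/4$, summing over time shows that the lower limit of the time average of $\mathbb ES_t/\Lambda$ is at least $1-7\alpha$. The ratio in the proposition equals $\mathbb E[(2-N_r)S_r]/\Lambda$. ∎

## C Sparsity of Mini-batch SGD

In this section all implicit constants are absolute, and $\alpha$ is sufficiently small. Put
$$R=R_z,\qquad g_*=\frac9{\eta\nu},\qquad P=c^\top Rc,\qquad Q=P-3N.$$
From $\Gamma^2R\preceq\Lambda\Gamma R\preceq\Lambda\Gamma/z$ and (1), we get
$$(\Gamma R)_{ii}\ge g_*/\Lambda\ge9/\alpha,\qquad z\le\alpha/9,\qquad M\ge9\Lambda.\tag{7}$$
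If $w=Av$ with $v\ge0$, nonnegativity of the entries gives $P=v^\top(\Gamma R)\Gamma v\ge g_*N/\Lambda$. Define
$$\mathcal U=\Big\{w:\ c\ge0,\ \ 1-\alpha\le N\le1+\frac\alpha4,\ \ Z\ge\frac12,\ \ P\ge\frac{g_*N}{2\Lambda}\Big\}.$$
By Lemmas 1 and 2, the iterates always lie in $\mathcal U$ in part 1 of Theorem 2. In part 2, the same lemmas and continuity show that they almost surely lie in $\mathcal U$ from some time on. On $\mathcal U$,
$$\frac NQ=O(\alpha),\qquad 1\le\frac PQ\le1+O(\alpha),\qquad \frac{g_*}{4\Lambda}\le Q\le\frac{2\Lambda}z.\tag{8}$$
Also, uniformly for $u\in[0,S]$,
$$\beta=\eta(1+O(\alpha)),\qquad \frac{\partial\beta}{\partial u}=\frac{\eta^2(2-N)}{G^2}=\eta^2(1+O(\alpha)).\tag{9}$$

### C.1 Drift Estimates

Let $\mathcal E=\eta\rho\Lambda N/Q$. By (8), $\mathcal E=O(\alpha^2)$.

**Lemma 4 (Growth of $Q$).** *Let $w\in\mathcal U$ and write $Q(w+\beta\dot w)=Q\cdot(1+x_Q)$. Then $x_Q=O(\alpha)$, $\mathbb Ex_Q^2=O(\mathcal E)$, and*
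$$\mathbb E\log(1+x_Q)\ge2\eta\rho z+\mathcal E/4-O(\rho\nu\alpha^2/m).$$

*Proof.* **Expansion.** Let $h=\Gamma Rc-3c$ and $q_i=c_ih_i/Q$. By (7), $0\le h\le\Gamma Rc$. Cauchy–Schwarz in the inner product defined by $R$, and the bound $\Gamma R\preceq\Lambda R$, give
$$h_i^2\le g_iP,\qquad\sum_iq_i\le\Lambda P/Q.\tag{10}$$
Since $c^\top RLc=S-zP$, we have exactly
$$x_Q=-2\beta\rho D+2\beta W+\beta^2(Y_1-Y_2),$$
where
$$D=\frac{(S-zP)-3(\Lambda N-S)}Q,\quad W=\sum_i\zeta_iq_i,\quad Y_1=\frac{\dot c^\top R\dot c}Q,\quad Y_2=\frac{3\|\dot w\|^2}Q .$$

**Pointwise bounds.** Both $S-zP$ and $\Lambda N-S$ lie in $[0,\Lambda N]$, so $\eta\rho|D|\le3\mathcal E$. By (10), $|W|\le2\Lambda$. Since $\dot c=\Gamma(\xi\circ c)-\rho\Lambda c$, we have $|\dot c|\le(\Gamma+\Lambda I)c$ entrywise. As $R$ has nonnegative entries, $\dot c^\top R\dot c\le4\Lambda^2P$. Finally, $\|\dot w\|\le2\Lambda\sqrt N$. Thus $\eta^2(Y_1+Y_2)=O(\alpha^2)$ and $x_Q=O(\alpha)$.

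**Moments.** By Lemma 3(a),
$$Q\,\mathbb EY_1=\rho^2c^\top LRLc+\rho\nu\Big(\sum_ig_ic_i^2-\frac1mc^\top\Gamma^2Rc\Big).$$
We have $0\le c^\top LRLc\le\Lambda S$ and $c^\top\Gamma^2Rc\le\Lambda^2P$. With (1), this gives
$$9\eta\rho S/Q-O(\rho\nu\alpha^2/m)\le\eta^2\mathbb EY_1=O(\mathcal E).$$
The same lemma and (10) give
$$\eta^2\mathbb EY_2\le\frac{3\eta^2(\rho^2\Lambda^2N+\rho S)}Q=O(\alpha\mathcal E),$$
$$\eta^2\mathbb EW^2\le\eta^2\rho\nu\sum_iq_i^2\le\frac{11\eta\rho SP}{Q^2}=O(\mathcal E).$$
Combining these with the pointwise bounds, we get $\mathbb E(x_Q-2\beta W)^2=O(\alpha^2\mathcal E)$. Cauchy–Schwarz and (9) then yield
$$\mathbb Ex_Q^2\le4\eta^2\rho\nu\sum_iq_i^2+O(\alpha\mathcal E)=O(\mathcal E).$$

**Feedback.** Apply Lemma 3(b) to $F(u)=\beta$. By (9) and (10), there is $\theta=1-O(\alpha)$ such that
$$\mathbb E[\beta W]\ge\eta^2\rho\nu\,\frac\theta N\sum_iq_ic_i^2-O(\rho\nu\alpha^2/m).$$
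Since $\log(1+x_Q)\ge x_Q-(\frac12+O(\alpha))x_Q^2$, we obtain
$$\mathbb E\log(1+x_Q)\ge-2\eta\rho D+\frac{9\eta\rho S}Q-2\eta^2\rho\nu\sum_iq_i\Big(q_i-\frac{\theta c_i^2}N\Big)-O\Big(\alpha\mathcal E+\frac{\rho\nu\alpha^2}m\Big).\tag{11}$$
Completing the square in $c_i$ and using (10),
$$q_i-\frac{\theta c_i^2}N=\frac{c_ih_i}Q-\frac{\theta c_i^2}N\le\frac{Nh_i^2}{4\theta Q^2}\le\frac{Ng_iP}{4\theta Q^2}.$$
We multiply by $q_i\ge0$ and sum. By (1), (8) and (10), the third term of (11) is at least $-(5.5+O(\alpha))\mathcal E$. The first two terms add up to
$$2\eta\rho zP/Q+6\mathcal E+\eta\rho S/Q\ \ge\ 2\eta\rho z+6\mathcal E .$$
This proves the lemma for small $\alpha$. ∎

**Lemma 5 (Change of $Z$).** *Let $w\in\mathcal U$ and $x_Z=\beta\Lambda\langle\zeta,c\rangle/Z$. Then $Z(w+\beta\dot w)\le Z\cdot(1+x_Z)$ and $x_Z=O(\alpha)$. Both $\mathbb Ex_Z$ and $\mathbb Ex_Z^2$ are at most $O(\rho\nu\alpha^2/Z)$.*

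*Proof.* The vector $c+\beta\dot c$ is nonnegative, and the column sums of $\Gamma$ are at most $\Lambda$. This gives the first claim. The second follows from $|\zeta_i|\le1$. By Lemma 3(b),
$$\mathbb Ex_Z\le O(\rho\nu\eta^2\Lambda)\sum_ic_i^3/Z,$$
and $\sum_ic_i^3\le S\sqrt N\le2\Lambda$. By Lemma 3(a), $\mathbb Ex_Z^2\le O(\rho\nu\alpha^2)S/Z^2$, and $S\le Z\sqrt N$. ∎

### C.2 Proof of Theorem 2

The function $\log Z-\frac12\log Q$ is unchanged by positive rescaling of $w$. By (4), its increment from $w\in\mathcal U$ is at most
$$\Delta=x_Z-\tfrac12\log(1+x_Q).$$
We have $1/m\le2/Z$ and $\rho\nu\alpha^2=\eta\rho zM$. Lemmas 4 and 5 therefore give $|\Delta|\le1$ and
$$\mathbb E\Delta\le-\eta\rho z-\frac{\mathcal E}8+O\Big(\frac{\eta\rho zM}Z\Big),\qquad \mathbb E\Delta^2=O\Big(\mathcal E+\frac{\eta\rho zM}Z\Big).$$
Use $e^{\varepsilon\Delta}\le1+\varepsilon\Delta+\varepsilon^2\Delta^2$. For a small absolute $\varepsilon\in(0,1]$, the terms involving $\mathcal E$ have a nonpositive sum. Hence
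$$\mathbb Ee^{\varepsilon\Delta}\le1-\varepsilon\eta\rho z\,(1-C_1M/Z)$$
for an absolute constant $C_1$.

Define $V=(g_*Z^2/(\Lambda Q))^{\varepsilon/2}$. By (8), on $\mathcal U$ we have $Z^\varepsilon/M\le V\le(2Z)^\varepsilon\le2Z$. Consequently
$$\mathbb EV'\le(1-\varepsilon\eta\rho z)V+2C_1\varepsilon\eta\rho zM.\tag{12}$$
In part 1, we iterate (12) from $V_0\le2m$ to get
$$\mathbb EV_t\le2m\,e^{-\varepsilon\eta\rho zt}+2C_1M.$$
Multiplying by $M$ proves the claim.

For part 2, fix $r$. Multiply $V_t$ by the indicator that $w_r,\dots,w_t$ all lie in $\mathcal U$. The expectations of these variables satisfy the same recursion (12). By Markov's inequality,
$$\limsup_{t\to\infty}\Pr(Z_t>x)\le2C_1M^2x^{-\varepsilon}+\Pr(w_t\notin\mathcal U\text{ for some }t\ge r).$$
The last term tends to zero as $r\to\infty$. ∎

### C.3 Proof of Corollary 1

We may assume $C\ge1$. Take $x=(CM^2/\delta)^{1/\varepsilon}$ and $s=\lceil16\Lambda x^2/\delta^2\rceil$. By (7), $s\le(M/\delta)^{C'}$. By Theorem 2 and Lemma 2, with probability at least $1-\delta-o(1)$ we have $Z_t\le x$, $N_t\ge1-o(1)$, and $w_t=Av+o(1)$ for some $v\ge0$ with $\|v\|_1\le2x$.

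The entries of $v$ outside its $s$ largest have $\ell_2$ norm at most $2x/\sqrt s$. Deleting them changes $Av$ by at most $\delta/2$. The inequality $\|Av\|^2\le\|v\|_1\|\Gamma v\|_\infty$ gives $\operatorname{cossim}(w_t,\mathcal D)\ge1/(3x)\ge s^{-1/2}$. For homogeneous data, $\operatorname{cossim}(w_t,w_{\rm GD})\le Z_t/\sqrt{m\Lambda N_t}\le\sqrt{s/m}$.

For translates, the eigenvalues of $\Gamma$ are the values of $\lambda(\vartheta)=|\hat p(\vartheta)|^2$ on the grid $(2\pi/k)\mathbb Z^d$ modulo $2\pi$. Since differences of support points generate $\mathbb Z^d$,
$$\Lambda-\lambda(\vartheta)=\sum_{y,y'}p(y)p(y')\big(1-\cos\langle\vartheta,y-y'\rangle\big)\asymp|\vartheta|^2\quad\text{on }[-\pi,\pi]^d .$$
Closed walks on $\mathbb Z^d$ project to closed walks on the torus. The Neumann series therefore gives
$$g(z)\ge\frac1{(2\pi)^d}\int\frac{\lambda(\vartheta)^2\,d\vartheta}{\Lambda-\lambda(\vartheta)+z}.$$
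For $z\le1/2$, the right side is at least a constant times $z^{-1/2}$ if $d=1$, and a constant times $\log(1/z)$ if $d=2$. Substituting $g(z)=10/(\eta\nu)$ gives the bounds on $M$. ∎

The same estimate on $\Lambda-\lambda$ verifies (2) for translates, by dominated convergence if $d\ge3$ and by Fatou's lemma if $d\le2$.

## D The Phase Transition

In this section, constants may depend on the fixed parameters of Theorem 3 but not on $m$, and $m$ is large. "With high probability" means with probability tending to one.

All iterates lie in $\mathcal K$, with $1\le N\le1+\alpha/4$ and $N\le S\le\Lambda N$. Put
$$\chi=\|c\|_\infty=\sqrt N\operatorname{cossim}(w,\mathcal D).$$
Then $1/m\le\chi^2$ and $Z\ge S/\chi$. Since $G\ge0.79$, we have $\beta\Lambda\le0.26$.

Let $\bar\beta$ be the value of $\beta$ at $u=\rho S$. The corresponding value of $G$ is $1+\eta\rho((2-N)\Lambda-S)$. This formula and Lemma 3(a) give
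$$\frac{\eta(2-N)}{1+\alpha\rho}\le\bar\beta\le\frac{\eta(2-N)}{1-\alpha\rho/10},\qquad\mathbb E(\beta-\bar\beta)^2\le C\rho\chi^2.\tag{13}$$
By homogeneity, $Z(w+\beta\dot w)=Z\cdot(1+x_Z)$ with $x_Z=\beta\Lambda\langle\zeta,c\rangle/Z$. Lemma 3(a,b) gives
$$|x_Z|\le0.26,\qquad|\mathbb Ex_Z|+\mathbb Ex_Z^2\le C\rho\chi^2.\tag{14}$$

### D.1 Auxiliary Results

Let $\psi(N)=4(1-N)+\eta\nu(2-N)^2$. On $[1,2]$ its derivative lies in $[-4.4,-4]$. It has a root $N_*\in[1,1.05]$, and $\beta_*=\eta(2-N_*)$ satisfies
$$\beta_*\nu/2=\sqrt{1+\eta\nu}-1 .$$

**Lemma 6.** *We have $\operatorname{Var}N'\le C\rho\chi^2$. For some $r\in[0,\alpha\rho]$,*
$$\mathbb EN'-N=\eta\rho S(\psi(N)+r)+O(\rho\chi^2).$$

*Proof.* In (5), $U=\sum_i\xi_iU_i$ with $U_i=(2-N)c_ia_i-c_i^2w$. By (6), $\|U_i\|^2=(2-N)^2c_i^2+O(c_i^4)$ and $\|\sum_iU_i\|^2\le\Lambda S$. Lemma 3(a) gives
$$\mathbb E\|U\|^2=\rho^2\Big\|\sum_iU_i\Big\|^2+\rho\nu(2-N)^2S+O(\rho\chi^2),$$
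which proves the formula for the mean. By (5) and (6), adding $i$ to any batch changes $N'$ by at most $Cc_i(\Gamma c)_i\le C\chi c_i$. Lemma 3(c) bounds the variance. ∎

Write $\|x\|_z^2=x^\top R_zx$.

**Lemma 7.** *Let $x,\tilde x$ be determined before the batch is drawn, and let $x'=(I-\beta\rho L)x+\beta\Gamma(\zeta\circ\tilde x)$. Uniformly in $z>0$,*
$$\mathbb E\|x'\|_z^2=\|(I-\bar\beta\rho L)x\|_z^2+\bar\beta^2\rho\nu g(z)\|\tilde x\|^2+O(\rho\chi/z)\big(\|x\|^2+\|\tilde x\|^2\big).$$

*Proof.* Let $B^2=\|x\|^2+\|\tilde x\|^2$ and $\dot x=-\rho Lx+\Gamma(\zeta\circ\tilde x)$. Then $\|\dot x\|\le CB$ and $\mathbb E\|\dot x\|^2\le C\rho B^2$. Replacing $\beta$ by $\bar\beta$ changes $\|x'\|_z^2$ by at most $CB|\beta-\bar\beta|\|\dot x\|/z$. By (13) and Cauchy–Schwarz, this has mean $O(\rho\chi B^2/z)$. After the replacement, apply Lemma 3(a). Its $1/m$ term is $O(\rho\chi^2B^2/z)$. ∎

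### D.2 Proof of Theorem 3(1)

By monotone convergence and weak convergence of the spectra, we can fix $z>0$ such that $\beta_*\nu g(z)\ge2(1+2\alpha\rho)$ for all large $m$. Put
$$N_+=N_*+\alpha\rho/4,\qquad X=\max(N-N_+,0).$$
Since $2-N_*\ge0.95$, the lower bound in (13) gives $\bar\beta\ge\beta_*/(1+2\alpha\rho)-\eta X$. Thus $\bar\beta\nu g(z)\ge2-CX$.

**Drift of the ratio.** Let $P=\|c\|_z^2\ge S/(\Lambda+z)$, and write $\|c+\beta\dot c\|_z^2=P(1+x_P)$. Apply Lemma 7 with $x=\tilde x=c$. For a constant $\sigma\in(0,1)$,
$$\mathbb Ex_P\ge2\bar\beta\rho z+\bar\beta\rho(\bar\beta\nu g(z)-2)\frac SP-C\rho\chi\ge\rho(\sigma-CX-C\chi).$$
Adding $i$ to a batch changes $\beta$ by $O(c_i^2)$ and $\dot c$ by $c_i\Gamma e_i$. The row sums of $\Gamma R_z$ equal $\Lambda/z$, and $\|c+\beta\dot c\|_\infty\le C\chi$. So $x_P$ changes by $O(\chi c_i)$, and Lemma 3(c) gives $\operatorname{Var}x_P\le C\rho\chi^2$.

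Also $c+\beta\dot c\ge0.7c$ entrywise, so $1+x_P\ge0.49$. Taylor's theorem now gives $\mathbb E\log(1+x_P)\ge\log(1+\mathbb Ex_P)-C\rho\chi^2$. Together with (14), the scale-invariant quantity $\Phi=\log(P/Z^2)$ satisfies
$$\mathbb E\Phi'-\Phi\ge\rho(\sigma/2-CX-C\chi).\tag{15}$$

**Removing $X$.** We have $\psi(N_+)\le-\alpha\rho$ and $\eta\le\eta S\le0.21$. Considering $N\ge N_+$ and $N<N_+$ separately in Lemma 6, we get
$$\mathbb EN'-N_+\le(1-4\eta\rho)X+C\rho\chi^2.$$
The function $\max(\cdot,0)^2$ has a 2-Lipschitz derivative. With the variance bound of Lemma 6, this yields
$$\mathbb EX'^2\le(1-4\eta\rho)X^2+C\rho\chi^2.$$
Choose $K$ so that the term $CX$ in (15) is at most $\sigma/4+4\eta KX^2$. Then $\Psi=\Phi-KX^2$ satisfies
$$\mathbb E\Psi'-\Psi\ge\rho(\sigma/4-C\chi).$$
Since $1/((\Lambda+z)m)\le P/Z^2\le1/z$, the range of $\Psi$ has length $O(\log m)$. Summing over time gives
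$$\frac C{t_*}\sum_{t<t_*}\mathbb E\chi_t\ge\frac\sigma4-O\Big(\frac{\log m}T\Big).\qquad∎$$

### D.3 Proof of Theorem 3(2)

Put $z=T^{-2}$ and $\delta=T^{-3}$. Since $mz\to\infty$, (2) gives $\limsup g(z)\le\mathcal G$. By (13), $2-\bar\beta\rho\Lambda\ge2(1-0.52\alpha\rho)$. The hypothesis on $\kappa$ and (13) therefore give constants $\varepsilon_1>0$ and $\kappa_1<1$ such that
$$N\ge N_*-\varepsilon_1\quad\Longrightarrow\quad\bar\beta^2\rho\nu g(z)\le\kappa_1\omega,\qquad\text{where }\omega:=\bar\beta\rho(2-\bar\beta\rho\Lambda)\asymp\rho.\tag{16}$$

**Step 1: the first epochs.** Let $t_1=\lceil T_1/\rho\rceil$, where $T_1$ is a constant with $e^{-4\eta T_1}\le\varepsilon_1/2$. By (3), $0\le c'\le c+\eta\Gamma(\xi\circ c)$. The $\ell_4$ operator norm of $\Gamma$ is at most $\Lambda$, so
$$\mathbb E\|c'\|_4^4\le\|c\|_4^4+C\rho\sum_ic_i^3(\Gamma c)_i+C\,\mathbb E\|\xi\circ c\|_4^4\le(1+C\rho)\|c\|_4^4.$$
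By the maximal inequality for nonnegative supermartingales, the event
$$\Omega_K=\Big\{\max_{t\le t_1}\|c_t\|_4^4\le K/m\Big\}$$
has probability at least $1-C/K$. Fix $K$. On $\Omega_K$ we have $\chi_t\le(K/m)^{1/4}<\delta$ for $t\le t_1$. Hölder's inequality also gives $Z_{t_1}^2\ge S_{t_1}^3/\|c_{t_1}\|_4^4\ge m/K$.

Let $\tau$ be the first $t\ge t_1$ at which $\chi_t>\delta$, or $N_t<N_*-\varepsilon_1$, or $t=t_*$. We show that on $\Omega_K$, with high probability, neither of the first two conditions holds at $\tau$.

**Step 2: the norm.** Stop the martingale part of $N_t$ when $\chi_t$ first exceeds $\delta$, or at $t_*$. By Lemma 6 its variance is $O(T\delta^2)$. By Doob's inequality it stays within $1/T$ of zero with high probability.

Let $\tilde N_t$ be $N_t$ minus this martingale. Write $\psi(N_t)=k_t(N_*-N_t)$ with $k_t\in[4,4.4]$. On this event and $\Omega_K$, Lemma 6 gives, for $t<\tau$,
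$$N_*-\tilde N_{t+1}\le(1-\eta\rho S_tk_t)(N_*-\tilde N_t)+C\rho/T .$$
The factor lies in $[0,1-4\eta\rho]$. Hence $N_*-N_\tau\le e^{-4\eta T_1}+C/T<\varepsilon_1$.

**Step 3: the total mass.** For $t\ge t_1$, let $y_t=c_t/\prod_{t_1\le r<t}G_r$. By (4),
$$y_{t+1}=(I-\beta_t\rho L)y_t+\beta_t\Gamma(\zeta_t\circ y_t).$$
The increments of $\log\|y_t\|_1$ are $\log(1+x_Z)$. By (14), their total absolute drift and total variance up to $\tau$ are $O(T\delta^2)$. So on $\Omega_K$, with high probability,
$$\|y_t\|_1\ge\tfrac12\sqrt{m/K}\qquad(t_1\le t\le\tau).\tag{17}$$

**Step 4: high orders of the noise.** Set $r^0=y$. For $j\ge1$, define $r^j_{t_1}=0$ and
$$r^j_{t+1}=(I-\beta_t\rho L)r^j_t+\beta_t\Gamma(\zeta_t\circ r^{j-1}_t).$$
Let $y^j=r^j-r^{j+1}$, so that $y=\sum_{j<j_*}y^j+r^{j_*}$ for every $j_*$. The sequence $y^0$ follows the heat flow $y^0_{t+1}=(I-\beta_t\rho L)y^0_t$ from $c_{t_1}$. For $j\ge1$, the sequence $y^j$ starts at zero and obeys the displayed recursion with forcing $y^{j-1}$.

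Since $(I-\bar\beta\rho L)^2\preceq I-\omega L$, Lemma 7 and (16) give, for $t_1\le t<\tau$,
$$\mathbb E\big[\|r^j_{t+1}\|_z^2\,\big|\,\mathcal B_0,\dots,\mathcal B_{t-1}\big]\le(1+C\rho z)\|r^j_t\|_z^2-\Big(1-\frac CT\Big)\omega_t\|r^j_t\|^2+\Big(\kappa_1+\frac CT\Big)\omega_t\|r^{j-1}_t\|^2.$$
Multiply by $(1+C\rho z)^{-(t+1-t_1)}=1-O(1/T)$ and sum up to $\tau$. With
$$H_j=\mathbb E\sum_{t_1\le t<\tau}\omega_t\|r^j_t\|^2,\qquad\kappa_2=\frac{1+\kappa_1}2,$$
we obtain
$$\mathbb E\|r^j_\tau\|_z^2+H_j\le\kappa_2H_{j-1}\qquad(j\ge1).$$
The quantity $H_0$ is finite, because there are finitely many batch sequences of length $t_*$. Since $y=y^0+r^1$ and $\|y^0_t\|\le C$, the triangle inequality gives $\sqrt{H_0}\le C\sqrt T+\sqrt{\kappa_2H_0}$. Thus
$$H_0\le CT.\tag{18}$$
It follows that $\mathbb E\|r^j_\tau\|^2\le CT\kappa_2^j$. For a suitable $j_*=O(\log T)$, we get $\|r^{j_*}_\tau\|\le T^{-4}$ with high probability.

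**Step 5: low orders of the noise.** Divide $[t_1,t_*)$ into $O(T)$ blocks of at most $\lceil1/\rho\rceil$ steps. The number of times an index is sampled in a block is binomial with mean at most 2. By a Chernoff bound and a union bound, with high probability all these counts are at most $\log m$.

The matrices $\Pi_{t,s}=\prod_{s\le r<t}(I-\beta_r\rho L)$ are stochastic. Each factor is entrywise at least $(1-0.26\rho)I$. So if $s<t$ lies in a block beginning at $s_0$, then $\Pi_{t,s+1}\le C\,\Pi_{t,s_0}$ entrywise. For $j\ge1$ we have
$$y^j_t=\sum_{t_1\le s<t}\beta_s\Pi_{t,s+1}\Gamma(\zeta_s\circ y^{j-1}_s).$$
Summing one block at a time gives
$$\max_{t\le t_*}\|y^j_t\|_\infty\le CT\log m\,\max_{t\le t_*}\|y^{j-1}_t\|_\infty.$$
On $\Omega_K$ we have $\|y^0_t\|_\infty\le(K/m)^{1/4}$. Since $j_*\log(CT\log m)=O(\log^2T)=o(\log m)$, we conclude that
$$\sum_{j<j_*}\|y^j_\tau\|_\infty\le m^{-1/4+o(1)}\le T^{-4}.$$

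**Step 6: conclusion.** On $\Omega_K$, with high probability, Steps 4 and 5 give $\|y_\tau\|_\infty\le2T^{-4}$, and (17) gives $\|y_\tau\|\ge1/(2\sqrt K)$. Therefore
$$\chi_\tau=\sqrt{S_\tau}\,\frac{\|y_\tau\|_\infty}{\|y_\tau\|}\le C\sqrt K\,T^{-4}<\delta .$$
With Step 2, this shows that $\tau=t_*$ and $\max_{t\le t_*}\chi_t\le\delta$ with probability at least $1-C/K-o(1)$. Letting $K\to\infty$ proves the first assertion.

For the second, fix $K$ with $\Pr(\Omega_K)\ge0.9$. By (18) and Markov's inequality, with probability at least $1/2$ we have $\tau=t_*$, (17) holds, and the average of $\|y_t\|^2$ over $[t_1,t_*)$ is at most $C$. On this event, using $N\le S$,
$$\operatorname{cossim}(w_t,w_{\rm GD})=\frac{Z_t}{\sqrt{m\Lambda N_t}}\ge\frac{\|y_t\|_1}{\sqrt{m\Lambda}\,\|y_t\|}\ge\frac1{2\sqrt{K\Lambda}\,\|y_t\|}.$$
Jensen's inequality bounds the time average below by a positive constant. Since $t_1/t_*\to0$, the proof is complete. ∎
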